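\documentclass{amsart}
\usepackage{amssymb}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\sR}{{\mathbb R}}
\newcommand{\II}{{\mathbb I}}
\newcommand{\calE}{{\mathcal E}}
\newcommand{\KL}{\operatorname{KL}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Claim}{Claim}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}

\title[Equilibrium states under symmetric interaction]
{Equilibrium states under symmetric interaction: period two for positive nondegenerate weights and for finite-spin planar systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{large deviations, symmetric interaction, Gibbs measure, global Markov property, reflection positivity}
\subjclass[2020]{Primary: 60K35. Secondary: 60F10, 82B20}

\begin{document}
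\begin{abstract}
We place two families of spins on the even and odd sites of $\ZZ^d$ and give every edge the same weight $g(x,y)$. We assume either that the spin space is compact and $g$ is continuous, positive and nondegenerate, or that $d=2$ and the spin space is finite, with hard constraints allowed. We prove that, at any temperature, every periodic equilibrium state is invariant under all lattice automorphisms that preserve the two families. It is also Markov and reflection positive across coordinate and diagonal hyperplanes of sites, and it has trivial tail if it is ergodic under even translations. When $g$ is a finite invertible matrix with positive entries, the large deviation rate function is at least quadratic in the failure of symmetry.
\end{abstract}
\maketitle

\section{Introduction}
\subsection{}
Bryc \cite{Bryc} studied two families of random variables with joint density proportional to $\prod_{i,j}g(x_i,y_j)$. He found that the rate function of their joint empirical measure is infinite outside the products $\nu_1\otimes\nu_2$, so that a state of the system is described by one law for each family. When $-\log g$ is negative definite, he showed that nothing is gained by making these two laws different.

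In that model all the $x_i$ have the same neighbours. Suppose instead that the $x$'s occupy the even sites of $\ZZ^d$, the $y$'s occupy the odd sites, and only adjacent spins interact. The families could now split spontaneously, and form stripes, a crystal with a large unit cell, or one of the non-periodic phases discussed by Ruelle \cite{Ruelle82}.

Such behaviour has been excluded mainly by listing all periodic Gibbs measures. This has been done with correlation inequalities for the Ising model \cite{Aizenman,Bodineau,Raoufi} and related ferromagnets, and with contour methods at low temperature \cite{Zahradnik}. Closest to our setting is the work of Peled \& Spinka \cite{PS}, who obtain a list of two-periodic phases for a large class of finite spin systems, under quantitative conditions that hold in high dimension or at low temperature.

Two related properties have a similar history. The global Markov property holds in the Dobrushin regime and for the extreme states of monotone systems \cite{Follmer}, and it can fail \cite{Israel}. Goldstein, Kuik \& Schlijper \cite{GKS} proved a weaker form of it for equilibrium states in general. Reflection positivity \cite{FSS,FILS} is normally available for torus states and for particular limits of finite-volume states; see \cite{Han,Qiu} for recent instances.

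\subsection{}
Here we show, without listing the phases, that the two families do not split in any periodic equilibrium state. The result covers positive nondegenerate weights on compact spin spaces in every dimension, and all nonnegative weights on finite spin spaces in the plane. It needs no monotonicity and no restriction on the temperature. It also gives the global Markov property across hyperplanes of symmetry, reflection positivity, and the extremality of ergodic states.

The examples include the $O(N)$ models and the antiferromagnetic Potts models at positive temperature. In the plane they include measures of maximal entropy on homomorphisms to an arbitrary finite graph. For the Heisenberg model on $\ZZ^3$ at low temperature, we know of no earlier proof even that the periods of its periodic Gibbs measures are bounded.

\subsection{}
Let $d\geq2$, let $S$ be a compact metric space, and let $\lambda$ be a probability measure on $S$ with full support. Let $g:S^2\to[0,\infty)$ be continuous and not identically zero. As in \cite{Bryc}, we do not require $g(x,y)=g(y,x)$. We work under \emph{either one} of the following conditions.

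\begin{Assumption}\label{A1}
The weight $g$ is strictly positive and \emph{nondegenerate}: the operators $\phi\mapsto\int g(x,\cdot)\phi(x)\lambda(dx)$ and $\phi\mapsto\int g(\cdot,y)\phi(y)\lambda(dy)$ on $C(S)$ have dense range.
\end{Assumption}

\begin{Assumption}\label{A2}
The dimension is $d=2$ and $S$ is finite.
\end{Assumption}

For finite $S$, nondegeneracy means $\det g\neq0$. Assumption \ref{A2} puts no further condition on $g$.

A site of $\ZZ^d$ is even if its coordinates have even sum. For $\sigma\in S^{\ZZ^d}$, an edge $uv$ with $u$ even has weight $g_{uv}=g(\sigma_u,\sigma_v)$. A probability measure is \emph{Gibbs} if, for every finite set $B$, the conditional density of $\sigma_B$ given the other spins, with respect to $\lambda^B$, is
\begin{equation}\label{DLR}
\frac1{Z_B}\prod_{uv\text{ meets }B}g_{uv}.
\end{equation}
For even $m$, a measure is $m$-\emph{periodic} if it is invariant under $m\ZZ^d$. Put $\Lambda_n=[1,n]^d$ and write $\KL$ for relative entropy. For periodic $\nu$ define
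$$
h(\nu)=-\lim_n n^{-d}\KL(\nu_{\Lambda_n}\|\lambda^{\Lambda_n}),\qquad
\calE(\nu)=\lim_n n^{-d}\sum_{uv\subset\Lambda_n}\nu(\log g_{uv}),
$$
and
\begin{equation}\label{rate}
\II(\nu)=P-h(\nu)-\calE(\nu),\qquad P=\sup_{\nu'\text{ periodic}}\{h(\nu')+\calE(\nu')\}.
\end{equation}
The number $P$ is finite, since $g$ is bounded and is bounded away from zero on some open rectangle.

\begin{Definition}
An \emph{equilibrium state} is a periodic measure $\mu$, of any period, with $\II(\mu)=0$.
\end{Definition}

We use the following standard facts, applied to blocks of $m^d$ spins. If $g>0$, the equilibrium states are exactly the periodic Gibbs measures, and
\begin{equation}\label{KLrate}
\II(\nu)=\lim_n n^{-d}\KL(\nu_{\Lambda_n}\|\mu_{\Lambda_n})
\end{equation}
for every Gibbs measure $\mu$; see \cite[Chapter 15]{Georgii}. In this case $\II$ is the rate function of the empirical field in the scale $n^d$ \cite{FO,Olla}. If $S$ is finite and $g$ has zeros, equilibrium states are still Gibbs, by the Lanford--Ruelle theorem \cite[Chapter 4]{Ruelle78}.

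Let $W$ be the group of automorphisms of the graph $\ZZ^d$ that map even sites to even sites. A \emph{mirror} is a set $\{u:\alpha\cdot u=j\}$, where $j\in\ZZ$ and $\alpha$ is $e_i$ or $e_i\pm e_l$ with $i\neq l$. The reflections in mirrors generate $W$. A \emph{local function} is a continuous real function of finitely many spins. For an automorphism $\gamma$ we write $(\gamma F)(\sigma)=F(\sigma\circ\gamma)$, and $F_z$ denotes the translate of $F$ by $z$.

\begin{Theorem}\label{T1}
Suppose that Assumption \ref{A1} or Assumption \ref{A2} holds, and let $\mu$ be an equilibrium state.
\begin{itemize}
\item[(i)] The measure $\mu$ is invariant under $W$.
\item[(ii)] Given the spins on a mirror, the spins on its two sides are conditionally independent. If $\theta$ is the reflection in this mirror and $F$ is a bounded real function of the spins in one of the closed half-spaces, then $\mu(F\cdot\theta F)\geq0$.
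\item[(iii)] The conditional law of the spins given the tail $\sigma$-field is almost surely a $W$-invariant equilibrium state. In particular, if $\mu$ is ergodic under even translations, then its tail is trivial.
\end{itemize}
\end{Theorem}

Part (iii) says that an equilibrium state cannot be a mixture of non-periodic pure phases. For finite spin spaces there is a quantitative version of (i), part of which applies to all Gibbs measures.

\begin{Theorem}\label{T2}
Suppose that $S$ is finite and Assumption \ref{A1} holds. Let $F$ be a local function.
\begin{itemize}
\item[(i)] There is a constant $C$ such that for every Gibbs measure $\mu$, periodic or not, all $n$ and $i$, and all real numbers $t_z$,
\begin{equation}\label{gauss}
\log\mu\Big(\exp\sum_z t_z(F_{z+2e_i}-F_z)\Big)\leq C\sum_z t_z^2+Cn^{d-1}
\end{equation}
and
\begin{equation}\label{area}
\sum_z\big(\mu(F_{z+2e_i})-\mu(F_z)\big)^2\leq 4C^2n^{d-1}.
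\end{equation}
The sums run over the even sites of $\Lambda_n$.
\item[(ii)] For every even $m$ and every $\gamma\in W$ there is $c>0$ such that all $m$-periodic $\nu$ satisfy
$$\II(\nu)\geq c\,\big(\nu(\gamma F)-\nu(F)\big)^2.$$
\end{itemize}
\end{Theorem}

If $k$ is negative definite, then $e^{-k}$ is a symmetric positive semidefinite kernel \cite[Chapter 3]{BCR}. So the next statement is a lattice counterpart of \cite[Corollary 1]{Bryc}.

\begin{Corollary}\label{C1}
If Assumption \ref{A1} holds and $g$ is symmetric and positive semidefinite, then every periodic Gibbs measure is invariant under all automorphisms of $\ZZ^d$.
\end{Corollary}

\begin{Remark}
The antiferromagnetic Ising model shows that $W$ cannot be enlarged in Theorem \ref{T1}. Dobrushin's interface states \cite{Dobrushin} show that periodicity is needed when $d\geq3$, and that the order $n^{d-1}$ in \eqref{area} is then attained. Under Assumption \ref{A2} it is not enough for $\mu$ to be a periodic Gibbs measure: for proper three-colourings, the point mass at $u_1+u_2\bmod3$ is Gibbs.
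\end{Remark}

\begin{Remark}
For $d\geq3$ we do not know whether Theorem \ref{T1} holds when $g$ is degenerate or has zeros. A proof would have to use that the weight is the same in all directions. If the weight in direction $e_1$ were constant, the layers would be independent and could carry any periodic sequence of phases.
\end{Remark}

\section{Applications}
\subsection{}
Let $\lambda$ be a probability measure with compact support $S\subset\sR^N$, and let $g(x,y)=e^{\beta x\cdot y}$. Up to factors that can be absorbed in $\lambda$, this is the Gaussian kernel of \cite{Bryc}, in $N$ dimensions and restricted to $S$. Suitable choices of $\lambda$ give the $O(N)$ models with any anisotropy or external field, the clock models, and the ferromagnetic Potts models.

\begin{Proposition}
For every $d\geq2$ and $\beta>0$, each periodic Gibbs measure of this model is invariant under all automorphisms of $\ZZ^d$, and is Markov and reflection positive across every mirror. If it is ergodic under translations, it is an extremal Gibbs measure.
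\end{Proposition}
\begin{proof}
For a signed measure $\rho$ on $S$,
$$\iint g\,d\rho\,d\rho=\sum_{j\geq0}\frac{\beta^j}{j!}\Big\|\int x^{\otimes j}\rho(dx)\Big\|^2,$$
which is positive unless $\rho=0$. If $\rho$ annihilates the range of the operator in Assumption \ref{A1}, then $\int g(x,y)\rho(dy)=0$ on $S$, and hence $\rho=0$. By the Hahn--Banach theorem $g$ is nondegenerate, so Theorem \ref{T1} and Corollary \ref{C1} apply. By Theorem \ref{T1}(iii) and Corollary \ref{C1}, almost all tail components are translation invariant. For an ergodic measure they therefore coincide.
\end{proof}

\subsection{}
For the antiferromagnetic Potts model, $S=\{1,\dots,q\}$ and $g(x,y)=\exp(-\beta1_{x=y})$.

\begin{Proposition}
For all $q\geq2$, $d\geq2$ and $0<\beta<\infty$, Theorems \ref{T1} and \ref{T2} hold for this model. In particular, all its periodic Gibbs measures are $W$-invariant.
\end{Proposition}
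\begin{proof}
The eigenvalues of the matrix $g$ are $q-1+e^{-\beta}$ and $e^{-\beta}-1$.
\end{proof}

\subsection{}
Let $S$ be the vertex set of a finite graph with at least one edge, loops allowed. Let $g$ be its adjacency matrix and let $\lambda$ be uniform. The translation invariant equilibrium states are the measures of maximal entropy on the graph homomorphisms $\ZZ^d\to S$.

\begin{Proposition}
For $d=2$, every ergodic measure of maximal entropy has the form $\frac12(\mu+\mu')$. Here $\mu$ is $W$-invariant and has trivial tail, and $\mu'$ is its translate by $e_1$, possibly equal to $\mu$.
\end{Proposition}
\begin{proof}
The even translations have index two. Hence the measure has this form with $\mu$ ergodic under even translations. Since entropy is affine, $\mu$ is an equilibrium state, and Theorem \ref{T1} applies.
\end{proof}

\section{Auxiliary results and proofs of the theorems}
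The proof of Theorem \ref{T1} has two steps. We first show that every equilibrium state is $2$-periodic, by a separate argument for each assumption. We then apply this fact to auxiliary equilibrium states built from $\mu$.

Both steps use a folding construction. It is an entropy form of the reflection through sites in \cite{FILS}, and it treats the layers as a Markov chain, as in \cite{GKS}.

\subsection{Folding}
Write $H(\sigma_B\mid\mathcal G)$ for minus the expected relative entropy, with respect to $\lambda^B$, of the conditional law of $\sigma_B$ given $\mathcal G$. Suppose that $\nu$ and a total order $\prec$ on $\ZZ^d$ are invariant under a group of translations with a finite fundamental domain $Q$. Then
\begin{equation}\label{past}
h(\nu)=\frac1{|Q|}\sum_{u\in Q}H(\sigma_u\mid\sigma_v,\ v\prec u).
\end{equation}
This is the usual formula, cf.\ \cite[Chapter 15]{Georgii}. To obtain it, apply the chain rule to $\sigma_{\Lambda_n}$ in the order $\prec$. Each term lies between the corresponding term of \eqref{past} and $0$. By martingale convergence, it tends to the former as the distance from $u$ to the boundary grows.

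Fix one of the vectors $\alpha$. Let $M_j=\{u:\alpha\cdot u=j\}$, and let $\theta_j$ be the reflection in $M_j$. Every edge lies in one layer $M_j$ or joins two consecutive layers. For $a<b$, the images of the slab $\{a\leq\alpha\cdot u\leq b\}$ under the group generated by $\theta_a,\theta_b$ tile $\ZZ^d$.

Let $\nu$ be a measure on the spins of this slab that is invariant under a group $\Gamma$ of even translations of rank $d-1$. Give each tile the corresponding image of $\nu$. Two consecutive tiles share a layer, which is fixed pointwise by the reflection that exchanges them, so their laws agree there. Let $\nu^{a,b}$ be the law under which the tiles have these marginals and, given any shared layer, its two sides are conditionally independent. This \emph{folded measure} is invariant under $\theta_a$, $\theta_b$ and $\Gamma$, so it is periodic. For a measure on all of $\ZZ^d$, we fold its restriction to the slab.

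Order the set $\{a<\alpha\cdot u\leq b\}$ lexicographically. Let $h_+$ be the mean, over its $\Gamma$-orbits, of the entropy of $\sigma_u$ given $\sigma_{M_a}$ and the earlier spins of the set. Define $h_-$ in the same way from $\{a\leq\alpha\cdot u<b\}$ and $M_b$. Now order $\ZZ^d$ tile by tile, using the images of these two orders alternately. Formula \eqref{past} and the Markov property give
\begin{equation}\label{hfold}
h(\nu^{a,b})=\tfrac12(h_++h_-).
\end{equation}

\begin{Lemma}\label{fold}
If $\nu$ is $m$-periodic and $m$ divides $b-a$, then $\II(\nu^{a,b})\leq\II(\nu)$. In particular, if $\nu$ is an equilibrium state, so is $\nu^{a,b}$.
\end{Lemma}
\begin{proof}
Translates of $\{a<\alpha\cdot u\leq b\}$ by periods of $\nu$ partition $\ZZ^d$. Order them by increasing $\alpha\cdot u$, and use the lexicographic order inside each. Conditioning reduces entropy, so \eqref{past} gives $h(\nu)\leq h_+$. The translates of $\{a\leq\alpha\cdot u<b\}$, taken in decreasing order, give $h(\nu)\leq h_-$. Thus $h(\nu^{a,b})\geq h(\nu)$.

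Both $\calE(\nu)$ and $\calE(\nu^{a,b})$ are computed from the edges of the slab, with those inside $M_a$ and $M_b$ counted with weight $\frac12$. So they are equal.
\end{proof}

For $\alpha=e_1$ and a local function $F$ of the spins in $\{u_1\geq j\}$, we shall also use the identity
\begin{equation}\label{tworefl}
F_{2e_1}-F=(F_{2e_1}-\theta_{j+1}F_{2e_1})-(F-\theta_jF).
\end{equation}

\subsection{Nondegenerate weights}
Under Assumption \ref{A1}, the equations \eqref{DLR} have a unique continuation property.

\begin{Lemma}\label{UC}
Under Assumption \ref{A1}, two Gibbs measures that agree on two adjacent layers $\{u_1=j\}\cup\{u_1=j+1\}$ are equal.
\end{Lemma}
\begin{proof}
Let $\rho$ be their difference. Suppose that $\rho$ annihilates the local functions of the spins in $\Sigma=\{a\leq u_1\leq b\}$, where $a<b$. Let $B$ be a finite subset of $\{u_1=b\}$. Apart from the edges from $v\in B$ to $v+e_1$, all edges that meet $B$ lie in $\Sigma$. Let $w>0$ be the product of the weights of these latter edges.

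Let $f$ be a local function of the spins in $\Sigma\setminus B$, and let $\phi_v\in C(S)$. Integrating out $\sigma_B$ by \eqref{DLR}, we get
$$
0=\rho\Big(\frac fw\prod_{v\in B}\phi_v(\sigma_v)\Big)
=\rho\Big(\frac f{Z_B}\prod_{v\in B}\psi_v(\sigma_{v+e_1})\Big).
$$
Here $\psi_v$ is the image of $\phi_v$ under one of the two operators in Assumption \ref{A1}, chosen by the parity of $v$.

By density and the Stone--Weierstrass theorem, $\rho(f'/Z_B)=0$ for every local function $f'$ of the spins in $(\Sigma\setminus B)\cup(B+e_1)$. Since $Z_B$ is itself such a function, $\rho(f')=0$ for all of them. Integrating out $\sigma_B$ turns any local function of the spins in $\Sigma\cup(B+e_1)$ into such an $f'$, without changing its integral.

As $B$ was arbitrary, we may replace $b$ by $b+1$. In the same way we may replace $a$ by $a-1$. Induction gives $\rho=0$.
\end{proof}

\begin{Lemma}\label{per1}
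Under Assumption \ref{A1}, every equilibrium state is $2$-periodic.
\end{Lemma}
\begin{proof}
Let $\mu$ be an $m$-periodic equilibrium state and take $\alpha=e_1$. By Lemma \ref{fold}, $\mu^{a,a+m}$ is an equilibrium state, hence Gibbs. It agrees with $\mu$ on a slab, so it equals $\mu$ by Lemma \ref{UC}. Thus $\mu$ is invariant under every $\theta_a$, and so under translation by $2e_1$. The other directions are treated in the same way.
\end{proof}

\subsection{The planar case}
Under Assumption \ref{A2} the proof of Lemma \ref{UC} is not available, and we argue by entropy. Starting from a column, one can make an excursion to the right and back, or to the left and back, at a bounded cost in free energy. We show that the lower part of the column can go right while the upper part goes left, still at a bounded cost. If the two excursions could be told apart, a random dividing point would yield an unbounded gain.

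This last step is the classical entropy--energy argument against order in one dimension, see \cite{SimonSokal}. Claim \ref{upper} below is a form of the reflection bound used by Friedland \cite{Friedland} for symmetric subshifts.

\begin{Lemma}\label{per2}
Under Assumption \ref{A2}, every equilibrium state is $2$-periodic.
\end{Lemma}
\begin{proof}
Multiply $g(x,y)$ by $(\lambda\{x\}\lambda\{y\})^{1/4}$, and let $H$ and $h$ denote Shannon entropies in this proof. This does not change $h+\calE$. We write sites as $(t,r)$, where $t$ is the column and $r$ is the row.

Let $\mu_0$ be an equilibrium state. By \eqref{tworefl}, and symmetry between the coordinates, it is enough to prove that $\mu_0(F)=\mu_0(\theta_jF)$ for local functions $F$ of the spins in $\{t\geq j\}$. A shift of the origin at most transposes $g$. So we may assume that $j=0$, that $\mu_0$ is $m$-periodic, and that $F$ depends on the spins in $[0,m]^2$. Put $F'=\theta_0F$, and suppose for a contradiction that $\mu_0(F)>\mu_0(F')$.

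Let $\mu=\mu_0^{0,m}$ be the measure folded in the direction $\alpha=e_2$. It is an equilibrium state with horizontal period $m$ and vertical period $2m$, and $\mu(F)>\mu(F')$. Let $\bar F,\bar F'$ be the almost sure limits of the ergodic averages of $F,F'$ under vertical translation by $2m$. There is a number $c$ such that
$$\Omega'=\{\bar F>c>\bar F'\}$$
has positive probability.

The upward and downward averages have the same limits. Hence, up to null sets, $\Omega'$ is determined both by the rows above row $m$ and by the rows below it. These are conditionally independent given row $m$, so $\Omega'$ is determined by row $m$. Given that row, the spins in $[-m,m]\times[0,m]$ and the mirror image of those in $[-m,m]\times[m,2m]$ are independent and identically distributed on a finite set. They therefore coincide with positive conditional probability.

Put $\kappa(r)=m-|r-m|$ for $r\in\ZZ$. We have shown that for some configuration $\xi$ on $[-m,m]\times[0,m]$ the event
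$$
\Omega_s=\Omega'\cap\{\sigma(t,s+r)=\xi(t,\kappa(r))\text{ for }|t|\leq m,\ 0\leq r\leq2m\}
$$
has probability $p>0$ when $s=0$. Its probability is the same for all $s\in2m\ZZ$. All edges of $\xi$ have positive weight, because $\calE(\mu)>-\infty$. Let $\nu_s=\mu(\cdot\mid\Omega_s)$. Below, $C$ denotes constants that depend only on $g$, $m$ and $p$.

For an array $\zeta$ of spins on a rectangle, let $\zeta_t$ be its column $t$, and let $\zeta^J$ be its restriction to the rows in $J$. Let $U(\zeta)$ be the sum of $\log g_{uv}$ over its edges, with those inside the first and last columns counted with weight $\frac12$. Call a random array on $[0,2m]\times J$ a \emph{loop} if $\zeta_0$ and $\zeta_{2m}$ have the same law, and put
$$\Psi(\zeta)=H(\zeta\mid\zeta_0)+EU(\zeta).$$
We need two claims, which are proved after the main argument.

\begin{Claim}\label{upper}
For every interval $J$, every loop on $[0,2m]\times J$ satisfies $\Psi(\zeta)\leq2m|J|P+C$.
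\end{Claim}

Let $n,s$ be multiples of $2m$ with $0<s<n-2m$. Put $K=[0,s]$ and $K'=[s+2m,n]$, and take complements in $[0,n]$. Let $R$ and $L$ be the restrictions of $\sigma$ to $[0,m]\times[0,n]$ and $[-m,0]\times[0,n]$, so that $R_0=L_0$.

\begin{Claim}\label{lower}
Under $\nu_s$,
\begin{align*}
H(R^K\mid R_0)+H(R^K\mid R^K_m,R_0^{K^c})+2EU(R^K)&\geq2m|K|P-C,\\
H(L^{K'}\mid L_0)+H(L^{K'}\mid L^{K'}_{-m},L_0^{K'^c})+2EU(L^{K'})&\geq2m|K'|P-C.
\end{align*}
\end{Claim}

We now build a loop. All laws in the construction refer to $\nu_s$, and each step uses fresh randomness.
\begin{enumerate}
\item Sample $\eta$ from the law of $R_0$.
\item Sample $A$ from the law of $R^K$ given $R_0=\eta$.
\item Sample $A'$ from the law of $R^K$ given $R_m^K=A_m$ and $R_0^{K^c}=\eta^{K^c}$. The column $\eta'=(A'_0,\eta^{K^c})$ has the same law as $\eta$.
\item Sample $B$ from the law of $L^{K'}$ given $L_0=\eta'$.
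\item Sample $B'$ from the law of $L^{K'}$ given $L_{-m}^{K'}=B_{-m}$ and $L_0^{K'^c}=(\eta')^{K'^c}$. The column $\eta''=(B'_0,(\eta')^{K'^c})$ again has the same law as $\eta$.
\end{enumerate}
For $0\leq t\leq m$ set
\begin{align*}
\zeta(t,r)&=A(t,r),&\zeta(2m-t,r)&=A'(t,r)&&(r\in K),\\
\zeta(t,r)&=B(-t,r),&\zeta(2m-t,r)&=B'(-t,r)&&(r\in K').
\end{align*}

It remains to fill the rows between $K$ and $K'$. For $(t,r)\in[0,2m]^2$ let $\kappa_\pm=\kappa(r\pm\kappa(t))$ and
$$\pi(t,r)=\Big(\frac{\kappa_+-\kappa_-}2,\ \frac{\kappa_++\kappa_-}2\Big)\in[-m,m]\times[0,m].$$
Along any edge both $\kappa_+$ and $\kappa_-$ change by $\pm1$, so $\pi$ maps edges to edges. It preserves parity, and its boundary values are
$$\pi(t,0)=(\kappa(t),0),\quad \pi(t,2m)=(-\kappa(t),0),\quad\pi(0,r)=\pi(2m,r)=(0,\kappa(r)).$$
Thus the definition $\zeta(t,s+r)=\xi(\pi(t,r))$ agrees with the previous one on rows $s$ and $s+2m$. It adds a bounded number of edges, all of positive weight. Moreover $\zeta_0=\eta$ and $\zeta_{2m}=\eta''$, so $\zeta$ is a loop.

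By the chain rule, $H(\zeta\mid\zeta_0)=H(A,A',B,B'\mid\eta)$ is the sum of the four entropies in Claim \ref{lower}. The arrays $A,A'$ have the law of $R^K$, and $B,B'$ have the law of $L^{K'}$. Hence
\begin{equation}\label{goodloop}
\Psi(\zeta)\geq2m(n+1)P-C.
\end{equation}

Fix $k\geq2$ and let $n=kN$, where $N$ is a large multiple of $2m$. Choose $i$ uniformly from $\{1,\dots,k-1\}$ and build $\zeta$ with $s=iN$. The mixture is again a loop. Its value of $\Psi$ is the average of the individual values plus the mutual information $I(i;\zeta\mid\zeta_0)$. So Claim \ref{upper} and \eqref{goodloop} give $I(i;\zeta\mid\zeta_0)\leq C$. Since $\nu_s\leq\mu/p$, we also have $I(i;\zeta_0)\leq\log(1/p)$. Therefore
\begin{equation}\label{info}
I(i;\zeta)\leq C,
\end{equation}
with $C$ independent of $k$ and $N$.

For $1\leq l\leq k$, let $X_l$ be the average of $F_{(0,r)}(\zeta)$ over the multiples $r$ of $2m$ with $(l-1)N<r<lN$. Given $i$, the variable $X_l$ is distributed as the corresponding average under $\nu_{iN}$, of $F$ if $l\leq i$ and of $F'$ if $l>i$. As $N\to\infty$, these averages converge $\mu$-almost surely to $\bar F$ and $\bar F'$. We have $\nu_{iN}\leq\mu/p$ and $\nu_{iN}(\Omega')=1$. So, with probability tending to one, $X_l>c$ holds exactly for $l\leq i$. Fano's inequality gives $I(i;\zeta)\to\log(k-1)$, which contradicts \eqref{info} for large $k$.
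\end{proof}

\begin{proof}[Proof of Claim \ref{upper}]
We may assume that $|J|\geq2$ and $EU(\zeta)>-\infty$. Then all edge terms are almost surely bounded. Concatenate copies of $\zeta$ as a stationary Markov chain. This gives a measure on the strip $\ZZ\times J$ whose entropy per $2m$ columns is $H(\zeta\mid\zeta_0)$ and whose mean log-weight per $2m$ columns is $EU(\zeta)$.

Fold this measure across its top and bottom rows. Conditioning on one row lowers the entropy per $2m$ columns by at most $2m\log|S|$. Halving the contribution of the edges in these two rows changes the log-weight by at most $C$. By \eqref{hfold}, the folded measure satisfies
$$2m(|J|-1)(h+\calE)\geq\Psi(\zeta)-C.$$
It is periodic, so $h+\calE\leq P$.
\end{proof}

\begin{proof}[Proof of Claim \ref{lower}]
For an interval $J\subset[0,n]$ and any law of $R$, put
$$\Delta_J=H(R^J\mid R_0^J)+H(R^J\mid R^J_m)+2EU(R^J).$$
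Follow $R^J$ by the mirror image of a copy that is conditionally independent given $R_m^J$. This is a loop with $\Psi=\Delta_J$. So, for every law,
\begin{equation}\label{Dup}
\Delta_J\leq2m|J|P+C.
\end{equation}

Write $\Delta=\Delta_{[0,n]}$. Under $\mu$, each entropy in $\Delta$ is at least the entropy per $m$ columns of the strip $\ZZ\times[0,n]$. By subadditivity this is at least $mn\,h(\mu)$. Also $EU(R)\geq mn\,\calE(\mu)-C$. Hence $\Delta(\mu)\geq2m(n+1)P-C$.

Conditioning on the indicator of $\Omega_s$ lowers an entropy by at most $\log2$, so
$$\Delta(\mu)\leq p\,\Delta(\nu_s)+(1-p)\,\Delta\big(\mu(\cdot\mid\Omega_s^c)\big)+2\log2.$$
Together with \eqref{Dup}, this gives $\Delta(\nu_s)\geq2m(n+1)P-C$. Finally, by the chain rule,
\begin{align*}
H(R\mid R_0)&\leq H(R^K\mid R_0)+H(R^{K^c}\mid R_0^{K^c}),\\
H(R\mid R_m)&\leq H(R^K\mid R_m^K,R_0^{K^c})+H(R^{K^c}\mid R_m^{K^c}).
\end{align*}
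Thus the left side of the first inequality in the claim is at least $\Delta(\nu_s)-\Delta_{K^c}(\nu_s)-C$, and \eqref{Dup} with $J=K^c$ completes its proof. The second inequality follows in the same way, with $L,K'$ in place of $R,K$.
\end{proof}

\subsection{From period two to full symmetry}
\begin{proof}[Proof of Theorem \ref{T1}]
Fix a mirror $M_a$, coordinate or diagonal, and an even number $r>0$. By Lemmas \ref{per1} and \ref{per2}, $\mu$ is $2$-periodic. By Lemma \ref{fold}, $\mu^{a,a+2r}$ is an equilibrium state, so it is $2$-periodic too. The two measures agree on $\{a\leq\alpha\cdot u\leq a+2r\}$, and therefore on its translate $\{|\alpha\cdot u-a|\leq r\}$.

On the latter slab, $\mu$ is thus invariant under $\theta_a$, and the two sides are conditionally independent given $\sigma_{M_a}$. Letting $r\to\infty$ proves (i) and the first assertion of (ii). It follows that $\mu(F\cdot\theta_aF)=\mu\big(\mu(F\mid\sigma_{M_a})^2\big)\geq0$.

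For (iii), let $\omega$ be the regular conditional law given the tail $\sigma$-field. By (i), the distribution of $\omega$ is $W$-invariant. Let $z=2e_i$, and define a measure $\rho$ on pairs of configurations by
$$\rho(F\otimes F')=E\big[\omega(F)\,\omega(F'_z)\big].$$
It is periodic. We check that it is an equilibrium state for the weight $g\otimes g$ on the spin space $S^2$, which satisfies the same assumption as $g$.

Under Assumption \ref{A1}, $\omega$ is almost surely Gibbs, so $\rho$ is a periodic Gibbs measure. Under Assumption \ref{A2}, the Gibbs property of $\mu$ gives
\begin{equation}\label{quenched}
EH_\omega(\sigma_{\Lambda_n})\geq H_\mu(\sigma_{\Lambda_n}\mid\sigma_{\Lambda_n^c})\geq H_\mu(\sigma_{\Lambda_n})-O(n).
\end{equation}
Hence $h(\rho)\geq2h(\mu)$ by concavity, while $\calE(\rho)=2\calE(\mu)$. By subadditivity, the supremum in \eqref{rate} for $g\otimes g$ is at most $2P$. So $\rho$ attains it.

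By (i), $\rho$ is invariant under the reflection $\theta$ in $\{u_i=0\}$. Using this, and then the $\theta$-invariance of the distribution of $\omega$, we get
$$
E\big[\omega(F)\omega(F'_z)\big]=E\big[\omega(\theta F)\,\omega((\theta F')_z)\big]=E\big[\omega(F)\omega(F'_{-z})\big].
$$
The choice $F'=F_z$ gives $E[\omega(F)\omega(F_{2z})]=E[\omega(F)^2]$. Since $\omega(F)$ and $\omega(F_{2z})$ have the same distribution, they are equal almost surely. Taking a countable dense set of local functions and all $i$, we see that $\omega$ is almost surely $4$-periodic.

Under Assumption \ref{A1}, $\omega$ is then a periodic Gibbs measure. Under Assumption \ref{A2}, \eqref{quenched} and bounded convergence give $E\,\II(\omega)\leq\II(\mu)=0$. In both cases $\omega$ is almost surely an equilibrium state, and (i) applies to it. If $\mu$ is ergodic under even translations, then $\omega=\mu$ almost surely, so the tail is trivial.
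\end{proof}

\subsection{Transfer operators}
The remaining proofs follow the idea behind Gaussian domination \cite{FSS}: we represent a perturbation by operators of norm close to one, placed between transfer operators. Throughout, Assumption \ref{A1} holds.

Consider a box $[0,N]\times D$ with all sides of order $n$. Let $w_j$ be the product of the weights inside layer $j$, viewed as a multiplication operator on the real space $L^2(\lambda^D)$. Let $G_j$ be the operator whose kernel is the product of the weights between layers $j$ and $j+1$. It is a tensor product of one-site operators. Put $T_j=w_j^{1/2}G_jw_{j+1}^{1/2}$.

Reflection in layer $j$ gives $T_{j-1}=T_j^*$, so $\|T_0\cdots T_{N-1}\|=\|T_0\|^N$. Any two values of the kernel of this product differ by a factor of at most $e^{Cn^{d-1}}$. Hence the partition function with free boundary satisfies
\begin{equation}\label{Z}
Z=\langle w_0^{1/2},T_0\cdots T_{N-1}w_N^{1/2}\rangle\geq e^{-Cn^{d-1}}\|T_0\|^N.
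\end{equation}
By \eqref{DLR}, the marginal of any Gibbs measure on the box is at most $e^{Cn^{d-1}}$ times the measure with free boundary. We also note that
\begin{equation}\label{skew}
\|1+tO\|^2=1+t^2\|O\|^2\qquad\text{if }O^*=-O.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T2}]
(i) Take $i=1$. By \eqref{tworefl} and the Cauchy--Schwarz inequality, it suffices to prove \eqref{gauss} with $F_{2e_1}-F$ replaced by $A=F-\theta_jF$, where $F$ depends on layers $j,\dots,j+r$. By H\"older's inequality we may assume that $z$ runs over one coset of $\ell\ZZ^d$, where $\ell$ is a large even number depending on $F$.

Terms with $|t_z|\|A\|_\infty\geq\frac12$ satisfy $t_zA_z\leq Ct_z^2$ and can be removed. For the others, $e^{t_zA_z}\leq(1+t_zA_z)e^{Ct_z^2}$. It is therefore enough to prove
\begin{equation}\label{prod}
E\prod_z(1+t_zA_z)\leq\exp\Big(C\sum_zt_z^2+Cn^{d-1}\Big)
\end{equation}
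for the measure with free boundary on a box that contains $\Lambda_n$ with a margin $\ell$.

Since $S$ is finite, the operators $T_j$ are invertible. Put $V_s=T_j\cdots T_{j+s-1}$, with $V_0=1$. Suppose first that $F=f_0f_1\cdots f_r$, where $f_s$ is a local function of layer $j+s$. Inserting $F$ in the partition function replaces $V_r$ by
$$
f_0T_jf_1\cdots T_{j+r-1}f_r=OV_r,\qquad O=f_0\,(V_1f_1V_1^{-1})\cdots(V_rf_rV_r^{-1}).
$$
For general $F$, define $O$ by linearity.

Conjugation by a $G_j$ does not change the set of sites on which an operator acts. Conjugation by a $w_j^{1/2}$ adds at most their neighbours, because all other factors cancel. So $O$ acts on a bounded set of sites, and its norm is bounded independently of $n$. Taking adjoints shows that inserting $\theta_jF$ replaces $T_{j-r}\cdots T_{j-1}=V_r^*$ by $V_r^*O^*$.

For large $\ell$, the operators that come from different $z$ in one layer act on disjoint sets of sites and commute. Insertions centred on different layers involve disjoint blocks of transfer operators. Expanding the product, we see that inserting $\prod_z(1+t_zA_z)$ amounts to placing the operators $1+t_z(O_z-O_z^*)$ between the appropriate factors of $T_0\cdots T_{N-1}$. Now \eqref{prod} follows from \eqref{Z} and \eqref{skew}. This proves \eqref{gauss}.

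Jensen's inequality, with $t_z=(\mu(F_{z+2e_i})-\mu(F_z))/(2C)$, gives \eqref{area}.

(ii) In \eqref{gauss} take $t_z=t$ on $m\ZZ^d$ and $t_z=0$ elsewhere. The entropy inequality and \eqref{KLrate} give
$$t\,\big(\nu(F_{2e_i})-\nu(F)\big)\leq m^d\,\II(\nu)+Ct^2\qquad(t\in\sR).$$
Optimizing in $t$ and telescoping proves the assertion for translations in $2\ZZ^d$.

Next let $\theta=\theta_a$ be any reflection. Choose $z,z'\in2\ZZ^d$ and $b\in a+m\ZZ$, $b>a$, so that $F_z$ and $(\theta F)_{z'}$ both depend only on the slab $\{a\leq\alpha\cdot u\leq b\}$. Let $\tilde\nu=\nu^{a,b}$. It has a period that does not depend on $\nu$, and $\II(\tilde\nu)\leq\II(\nu)$ by Lemma \ref{fold}. Writing $\approx$ for equality up to $O(\sqrt{\II(\nu)})$, we have
$$
\nu(F)\approx\nu(F_z)=\tilde\nu(F_z)\approx\tilde\nu(F)=\tilde\nu(\theta F)\approx\tilde\nu((\theta F)_{z'})=\nu((\theta F)_{z'})\approx\nu(\theta F).
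$$
Reflections generate $W$, so the general case follows by telescoping.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
Let $G$ be the operator with kernel $g$ on $L^2(\lambda)$. For a finite set $B$ put $Q_B=(G^{1/2})^{\otimes B}$. Take $B\subset\{u_1=0\}$ and $\phi_1,\phi_2\in C(S^B)$. Let $\psi_l=G^{\otimes B}\phi_l$ and
$$
A=\frac{\psi_1(\sigma_B)\psi_2(\sigma_{B+e_1})-\psi_2(\sigma_B)\psi_1(\sigma_{B+e_1})}{\prod_{v\in B}g(\sigma_v,\sigma_{v+e_1})}.
$$
Inserting $1+tA$ in the partition function replaces $G^{\otimes B}$ by $Q_B(1+tO)Q_B$, where
$$O=Q_B\phi_1\otimes Q_B\phi_2-Q_B\phi_2\otimes Q_B\phi_1=-O^*.$$
Since $g$ is symmetric, $w_j=w$ does not depend on $j$, and $\|Q_DwQ_D\|=\|T_0\|$. Group the product of operators into the factors $Q_DwQ_D$ and the inserted operators. Then \eqref{Z} and \eqref{skew} give \eqref{prod} for the translates of $A$ by $\ell\ZZ^d$, when $\ell$ is large.

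Let $\mu$ be a periodic Gibbs measure, and let $\ell$ be a multiple of its period. By Jensen's inequality, $\mu(\log(1+tA))\leq Ct^2$ for all small $t$ of either sign. Hence $\mu(A)=0$.

By nondegeneracy, such functions $A$ span a dense subspace of the continuous functions of $(\sigma_B,\sigma_{B+e_1})$ that change sign when the two arguments are exchanged. So $\mu$ and its image under $u_1\mapsto1-u_1$ agree on layers $0$ and $1$. Both are Gibbs, because $g$ is symmetric, so they are equal by Lemma \ref{UC}. This reflection and $W$ generate all automorphisms of $\ZZ^d$.
\end{proof}

\end{document}
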